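# A Duality-Free Proof of Finite-Time Guarantees for Constrained Reinforcement Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit learning in constrained partially observable Markov decision processes (CPOMDPs) with policies that see a finite window of the past. Under filter stability and a Slater condition, Zaccaria et al. (2026) bound the average optimality gap and constraint violation of a primal–dual algorithm. Their proof passes through the optimum of a finite-state problem and uses occupancy measures, strong duality and two perturbation lemmas. We prove the same theorem, for the same algorithm and with the same constants, without these tools. A coupling compares the two models, and telescoping gives one Lagrangian inequality that holds for all history-dependent policies. Both guarantees then follow by checking whether the average multiplier lies in the upper or the lower half of its range.

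## 1 Introduction

An agent in a CPOMDP must collect reward within a cost budget while seeing only noisy signals of the state. Since its best action can depend on everything it has observed, a common remedy is to retain only a window of recent actions and observations. This loses little when the Bayes filter forgets its initial condition (Kara and Yüksel, 2022; Anjarlekar et al., 2025). Zaccaria et al. (2026) carried the approach over to constrained problems. They treat windows as the states of a constrained MDP (CMDP), run a primal–dual version of Politex (Abbasi-Yadkori et al., 2019) on it, and obtain finite-time guarantees in the original CPOMDP.

Their proof, the only one we know, is organized around the optimal policy and the optimal multiplier $\lambda^*$ of the CMDP. Besides a model comparison and regret bounds, it needs:

- flow equations for occupancy measures, to replace history-dependent policies by stationary ones;
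- linear programming duality and a bound on $\lambda^*$;
- a sensitivity lemma for the optimal value (Tian et al., 2024);
- convexity of the set of occupancy measures and a constraint-violation lemma (Ding et al., 2025).

The closest fully observed analyses also rest on duality. This includes that of Ding et al. (2025) and the regret reduction of Jain et al. (2022), whose violation bound divides by the distance from $\lambda^*$ to the largest allowed multiplier.

We work instead with the algorithm's own average multiplier $\bar\lambda$, and we never need to show that it is small. If it is large, comparison with the strictly feasible policy gives both guarantees. If it is small, comparison with the optimal policy bounds the reward gap, and comparison with the iterates themselves bounds the violation. All four items above become unnecessary.

The remaining ingredients are known, and we prove them in the form we need. That low regret yields an approximate saddle point is due to Freund and Schapire (1996). Agarwal et al. (2018) and Slivkins et al. (2024) derive constraint guarantees from such points. The former use approximate complementary slackness and obtain a bound that vanishes only as the multiplier range grows; the latter use convex duality. Testing against a Slater point is a standard way to bound multipliers (Nedić and Ozdaglar, 2009), and Castiglioni et al. (2023) apply it to learners with low regret on every time interval. What we add is the case distinction on $\bar\lambda$, and the observation that it applies directly to history-dependent policies.

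**Contributions.**

1. We compare the two models for all history-dependent policies by a single coupling, with half the error of Zaccaria et al. (Proposition 1).
2. We deduce their main theorem, including its explicit constants, from one inequality (Lemma 1 and Theorem 1). Apart from the Bellman equation of a fixed policy, the proof uses only elementary probability and calculus.

**Notation.** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, $\|\cdot\|_{\rm TV}$ for half the $\ell_1$ norm, $x\|y$ for concatenation, and $[x]_+=\max(x,0)$. For random variables $X_0,\dots,X_{K-1}$, let $\langle X_k\rangle:=\frac1K\sum_{k=0}^{K-1}\mathbb E[X_k]$.

## 2 CPOMDP

We adopt the setting of Zaccaria et al. (2026). A CPOMDP $\mathcal P$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, and evolves by
$$s_0\sim\rho^o,\qquad o_t\sim\mathbb O^o(\cdot\mid s_t),\qquad s_{t+1}\sim\mathbb P^o(\cdot\mid s_t,a_t).$$
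Its reward and cost are $r^o,c^o:\mathcal S\times\mathcal A\to[0,1]$, and its discount factor is $\gamma\in[0,1)$. Put $H:=1/(1-\gamma)$. Given a state and an action, the next observation has law
$$p(o\mid s,a):=\sum_{s'}\mathbb P^o(s'\mid s,a)\,\mathbb O^o(o\mid s').$$

**Histories and policies.** Let $\mathcal H$ be the set of histories $h_t=(o_0,a_0,\dots,a_{t-1},o_t)$, $t\ge0$. A policy $\pi\in\Pi^{\rm hist}$ draws $a_t\sim\pi(\cdot\mid h_t)$. For $u\in\{r,c\}$, its value is $V^\pi_{u^o}:=\mathbb E_\pi\sum_{t\ge0}\gamma^tu^o(s_t,a_t)$.

**Objective.** Given a budget $d^o\in[0,H]$, the task is to maximize $V^\pi_{r^o}$ subject to $V^\pi_{c^o}\le d^o$. Throughout, $\pi^\star\in\Pi^{\rm hist}$ is any policy that meets this constraint. In particular, it may be an optimal one.

## 3 Finite-window Approximation

### 3.1 Superstate CMDP

Fix an integer $l\ge0$. The *superstate* $\mathbb G_l(h_t)$ is $(o_{t-l},a_{t-l},\dots,o_t)$ if $t\ge l$, and is $h_t$ otherwise. Let $\mathcal G\subset\mathcal H$ be the set of superstates.

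The belief $b^h\in\Delta(\mathcal S)$ is the posterior of the current state given $h$, starting from the prior $\rho^o$. On impossible histories it may be assigned in any way consistent with Assumption 1 below. A superstate $g$ is itself a history, so this also defines $b^g$.

The superstate CMDP $\mathcal M^g$ starts from $g_0=o_0$, distributed as in $\mathcal P$. When action $a$ is taken at $g$:

- the reward and cost are $u^g(g,a):=\sum_sb^g(s)u^o(s,a)$, for $u\in\{r,c\}$;
- an observation $o$ is drawn with probability $\sum_sb^g(s)p(o\mid s,a)$;
- the next superstate is $\mathbb G_l(g\|(a,o))$.

**Policies and value functions.** These actions and observations form a history $h_t$ with $g_t=\mathbb G_l(h_t)$. Hence every $\pi\in\Pi^{\rm hist}$ can be run in $\mathcal M^g$. Writing $\mathbb E^g_\pi$ for the resulting expectation, set
$$V^\pi_{u^g}:=\mathbb E^g_\pi\sum_{t\ge0}\gamma^tu^g(g_t,a_t)\in[0,H].$$
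For a stationary policy $\pi(\cdot\mid g_t)$, this is the usual value in $\mathcal M^g$. For other policies, it is the value in the auxiliary model that Zaccaria et al. use on the way to constructing a stationary policy.

### 3.2 Comparing the Two Models

**Assumption 1 (Uniform Filter Stability).** For some $\kappa\in(0,1)$ and all $h,h'\in\mathcal H$, $a\in\mathcal A$, $o\in\mathcal O$,
$$\|b^{h\|(a,o)}-b^{h'\|(a,o)}\|_{\rm TV}\le(1-\kappa)\|b^h-b^{h'}\|_{\rm TV}.$$

**Proposition 1 (Value Transfer).** *Let $\delta(l):=2(1-\kappa)^lH^2$. Under Assumption 1, every $\pi\in\Pi^{\rm hist}$ and $u\in\{r,c\}$ satisfy*
$$|V^\pi_{u^o}-V^\pi_{u^g}|\le\delta(l)/2.$$

This is a simulation lemma in the sense of Kearns and Singh (2002); see Lobel and Parr (2024) for a sharp version in MDPs. The proof, in Appendix B.1, generates both models by drawing a fresh state from a belief at each step, and couples the draws.

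**Assumption 2 (Slater Condition).** Some $\tilde\pi\in\Pi^{\rm hist}$ has $V^{\tilde\pi}_{c^o}\le d^o-\xi^o$, where $\xi^o>0$.

**Choice of $d^g$.** The algorithm may use any budget $d^g\in[0,H]$ for which
$$\xi^g:=d^g-d^o+\xi^o-\delta(l)>0.$$

## 4 Algorithm

This section recalls the algorithm of Zaccaria et al. (2026) without change.

### 4.1 Lagrangian Formulation

For $\pi\in\Pi^{\rm hist}$, define
$$J(\pi):=V^\pi_{r^g},\qquad C(\pi):=V^\pi_{c^g}-d^g,\qquad L(\pi,\lambda):=J(\pi)-\lambda C(\pi).$$
We also use the constants
$$\Lambda:=2H/\xi^g,\qquad R:=(1+\Lambda)H,\qquad D:=H+d^g.$$
The algorithm maintains a stationary policy $\pi^k:\mathcal G\to\Delta(\mathcal A)$ and a multiplier $\lambda^k\in[0,\Lambda]$. Let $Q_k$ be the action-value function of $\pi^k$ in $\mathcal M^g$ for the reward $r^g-\lambda^kc^g$.

### 4.2 Estimation Oracle

**Estimation Oracle $\mathcal B$.** For any input $(\pi^k,\lambda^k)$, the oracle outputs $\hat Q_k$ and $\hat v_k$. Conditionally on the input, they satisfy
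$$\mathbb E|\hat Q_k(g,a)-Q_k(g,a)|\le\delta_{\rm est}\ \text{ for each }(g,a),\qquad \mathbb E|\hat v_k-V^{\pi^k}_{c^g}|\le\delta_{\rm est}.\tag{1}$$

The outputs are clipped to $[-\Lambda H,H]$ and $[0,H]$, respectively. These intervals contain the true values, so clipping preserves (1).

**Algorithm 1 (Primal–Dual Politex).** Start with uniform $\pi^0$ and $\lambda^0=0$. For $k=0,\dots,K-1$, query $\mathcal B$ and set
$$\pi^{k+1}(a\mid g)\propto\pi^k(a\mid g)\,e^{\eta_1\hat Q_k(g,a)},\qquad\lambda^{k+1}=\mathrm{Proj}_{[0,\Lambda]}\big(\lambda^k+\eta_2(\hat v_k-d^g)\big).$$

## 5 Theoretical Guarantees

Performance is measured in $\mathcal P$ by
$$\mathrm{OpGap}_K:=V^{\pi^\star}_{r^o}-\langle V^{\pi^k}_{r^o}\rangle,\qquad\mathrm{CViol}_K:=\big[\langle V^{\pi^k}_{c^o}\rangle-d^o\big]_+.$$
We collect the estimation and optimization errors in
$$\varepsilon(\lambda):=(2H+\Lambda)\delta_{\rm est}+HR\sqrt{\frac{2\log|\mathcal A|}{K}}+\frac{(\lambda^2+\Lambda^2)D}{2\Lambda\sqrt K}.$$

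**Theorem 1 (Zaccaria et al., 2026).** *Suppose Assumptions 1 and 2 hold, $\xi^g>0$, and the oracle satisfies (1). With stepsizes*
$$\eta_1=\frac1R\sqrt{\frac{2\log|\mathcal A|}{K}},\qquad\eta_2=\frac{\Lambda}{D\sqrt K},$$
*Algorithm 1 achieves*
$$\begin{aligned}\mathrm{OpGap}_K&\le2\delta(l)+\frac\Lambda2\,[d^o-d^g+\delta(l)]_++\varepsilon(0),\\ \mathrm{CViol}_K&\le[d^g-d^o+\delta(l)]_++\frac2\Lambda\,\varepsilon(\Lambda).\end{aligned}$$

Appendix A checks that these are exactly the stepsizes and bounds of the original full statement.

### 5.1 Proof

Define the deterministic numbers
$$\bar J:=\langle J(\pi^k)\rangle,\qquad\bar C:=\langle C(\pi^k)\rangle,\qquad\bar\lambda:=\langle\lambda^k\rangle.$$
By Proposition 1,
$$\mathrm{OpGap}_K\le2\delta(l)+J(\pi^\star)-\bar J,\qquad\mathrm{CViol}_K\le[d^g-d^o+\delta(l)]_++[\bar C]_+,$$
and also
$$C(\pi^\star)\le d^o-d^g+\delta(l),\qquad C(\tilde\pi)\le-\xi^g.$$
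It therefore suffices to prove
$$J(\pi^\star)-\bar J\le\frac\Lambda2[C(\pi^\star)]_++\varepsilon(0)\qquad\text{and}\qquad\bar C\le\frac2\Lambda\,\varepsilon(\Lambda).\tag{2}$$
We need only one property of the algorithm.

**Lemma 1 (Lagrangian Comparison).** *With the oracle and stepsizes of Theorem 1, every $\pi\in\Pi^{\rm hist}$ and $\lambda\in[0,\Lambda]$ satisfy*
$$J(\pi)-\bar\lambda\,C(\pi)\le\bar J-\lambda\bar C+\varepsilon(\lambda).\tag{3}$$

This is the sum of the regret bounds for the two updates, and is proved in Appendix B.2. Exponential weights competes with every action at every superstate, so the comparator $\pi$ need not be optimal, feasible or stationary.

**Large multiplier: $\bar\lambda\ge\Lambda/2$.** Take $\pi=\tilde\pi$. The left side of (3) is then at least $\bar\lambda\xi^g\ge H$, so
$$H-\bar J+\lambda\bar C\le\varepsilon(\lambda).$$
Since $J(\pi^\star)\le H$, the choice $\lambda=0$ gives the first bound in (2). Since $\bar J\le H$, the choice $\lambda=\Lambda$ gives the second.

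**Small multiplier: $\bar\lambda<\Lambda/2$.** Taking $\pi=\pi^\star$ and $\lambda=0$ in (3) gives the first bound in (2).

For the second, take $\lambda=\Lambda$. Inequality (3) is deterministic and holds for all policies, so it holds for every realization of each $\pi^k$. Averaging these instances gives
$$\bar J-\bar\lambda\bar C\le\bar J-\Lambda\bar C+\varepsilon(\Lambda).$$
Hence $\bar C\le\varepsilon(\Lambda)/(\Lambda-\bar\lambda)\le2\varepsilon(\Lambda)/\Lambda$. ∎

**Remark.** We rounded the error in Proposition 1 up to $\delta(l)$ to match the original statement. Without rounding, each displayed $\delta(l)$ in Theorem 1 is halved, with $\xi^g$ and the algorithm unchanged.

## 6 Conclusion

The guarantees of Zaccaria et al. (2026) follow from a coupling, one regret inequality and a two-case argument. The superstate CMDP is needed to define the updates, but its constrained optimum and its dual problem play no part in the analysis.

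# Supplementary Material

## A Full Theorem Statement

In terms of the original parameters,
$$\Lambda=\frac{2}{(1-\gamma)\xi^g},\qquad R=\frac{(1-\gamma)\xi^g+2}{(1-\gamma)^2\xi^g},\qquad D=\frac{1+(1-\gamma)d^g}{1-\gamma}.$$
The stepsizes in Theorem 1 are thus
$$\eta_1=\frac{(1-\gamma)^2\xi^g}{(1-\gamma)\xi^g+2}\sqrt{\frac{2\log|\mathcal A|}{K}},\qquad\eta_2=\frac{2}{\xi^g(1+(1-\gamma)d^g)\sqrt K},$$
and its bounds read
$$\begin{aligned}\mathrm{OpGap}_K\le{}&2\delta(l)+\frac{[d^o-d^g+\delta(l)]_+}{(1-\gamma)\xi^g}+\frac{2(\xi^g+1)}{(1-\gamma)\xi^g}\,\delta_{\rm est}\\&+\frac{(1-\gamma)\xi^g+2}{(1-\gamma)^3\xi^g}\sqrt{\frac{2\log|\mathcal A|}{K}}+\frac{1+(1-\gamma)d^g}{(1-\gamma)^2\xi^g\sqrt K},\\[6pt]\mathrm{CViol}_K\le{}&[d^g-d^o+\delta(l)]_++2(\xi^g+1)\,\delta_{\rm est}\\&+\frac{(1-\gamma)\xi^g+2}{(1-\gamma)^2}\sqrt{\frac{2\log|\mathcal A|}{K}}+\frac{2(1+(1-\gamma)d^g)}{(1-\gamma)\sqrt K}.\end{aligned}$$
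These agree term by term with Appendix C of Zaccaria et al. (2026), where $\Lambda$ is called $\lambda^{\max}$.

## B Omitted Proofs

### B.1 Proof of Proposition 1

If $t\le l$, then $\mathbb G_l(h_t)=h_t$. Otherwise, $h_t$ and $\mathbb G_l(h_t)$ arise by appending the same $l$ action–observation pairs to the histories $h_{t-l}$ and $(o_{t-l})$. Applying Assumption 1 $l$ times therefore gives
$$\|b^h-b^{\mathbb G_l(h)}\|_{\rm TV}\le(1-\kappa)^l\qquad\text{for all }h\in\mathcal H.\tag{4}$$

Given a map $\beta:\mathcal H\to\Delta(\mathcal S)$, generate a history as follows. Draw $o_0$ as in $\mathcal P$. At time $t$, independently draw a fresh state $x_t\sim\beta(h_t)$ and an action $a_t\sim\pi(\cdot\mid h_t)$. Collect $u^o(x_t,a_t)$ and draw $o_{t+1}\sim p(\cdot\mid x_t,a_t)$.

- Let $\beta(h)=b^h$. In $\mathcal P$, given $h_t$, the state has law $b^{h_t}$ and is independent of $a_t$. By induction on $t$, the triple $(h_t,x_t,a_t)$ thus has the law of $(h_t,s_t,a_t)$ in $\mathcal P$. The expected discounted payoff is $V^\pi_{u^o}$.
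- Let $\beta(h)=b^{\mathbb G_l(h)}$. Averaging over $x_t$ gives the payoffs and observation probabilities that define $\mathcal M^g$. The expected discounted payoff is $V^\pi_{u^g}$.

Start the two processes from the same $o_0$. While they agree, give them the same action and couple their state draws maximally, so that by (4) the draws differ with probability at most $(1-\kappa)^l$. If the draws match, use the same next observation. After a mismatch, let the processes run independently.

By a union bound, the payoffs at time $t$ differ with probability at most $(t+1)(1-\kappa)^l$. They lie in $[0,1]$, so
$$|V^\pi_{u^o}-V^\pi_{u^g}|\le(1-\kappa)^l\sum_{t\ge0}(t+1)\gamma^t=(1-\kappa)^lH^2.\qquad\blacksquare$$

### B.2 Proof of Lemma 1

The first step combines the exponential weights bound (Cesa-Bianchi and Lugosi, 2006) with the performance difference identity (Kakade and Langford, 2002), following Even-Dar et al. (2009). The second is the gradient descent bound of Zinkevich (2003). Zaccaria et al. (2026) use the same estimates, with the CMDP optimum as comparator.

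**Policy update.** Let $V_k(g):=\sum_a\pi^k(a\mid g)Q_k(g,a)$ and $A_k(g,a):=Q_k(g,a)-V_k(g)$. Define $\hat A_k$ from $\hat Q_k$ in the same way. The update can be written as
$$\pi^{k+1}(a\mid g)=\pi^k(a\mid g)\,\frac{e^{\eta_1\hat A_k(g,a)}}{Z_k(g)},\qquad Z_k(g):=\sum_a\pi^k(a\mid g)\,e^{\eta_1\hat A_k(g,a)}.$$
Under $\pi^k(\cdot\mid g)$, the variable $\hat A_k(g,\cdot)$ has mean zero and lies in $[-R,R]$. Convexity of the exponential gives $Z_k(g)\le\cosh(\eta_1R)\le e^{\eta_1^2R^2/2}$. Hence
$$0\ge\log\pi^K(a\mid g)\ge-\log|\mathcal A|+\eta_1\sum_{k<K}\hat A_k(g,a)-\frac{K\eta_1^2R^2}{2}.$$
By (1), $\mathbb E|A_k(g,a)-\hat A_k(g,a)|\le2\delta_{\rm est}$. Substituting $\eta_1$, we obtain
$$\langle A_k(g,a)\rangle\le2\delta_{\rm est}+R\sqrt{\frac{2\log|\mathcal A|}{K}}\qquad\text{for every }(g,a).\tag{5}$$
(If $|\mathcal A|=1$, then $A_k=0$ and (5) is immediate.)

Now fix $\pi\in\Pi^{\rm hist}$ and a realization of $(\pi^k,\lambda^k)$. When $\pi$ is run in $\mathcal M^g$, the law of $g_{t+1}$ given $(h_t,a_t)$ depends only on $(g_t,a_t)$. The Bellman equation for $Q_k$ therefore reads
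$$A_k(g_t,a_t)=(r^g-\lambda^kc^g)(g_t,a_t)+\gamma\,\mathbb E^g_\pi[V_k(g_{t+1})\mid h_t,a_t]-V_k(g_t).$$
Multiply by $\gamma^t$, take expectations and sum over $t$. Since $V_k$ is bounded, its terms telescope to $-\mathbb E^g_\pi V_k(g_0)$, which gives
$$\mathbb E^g_\pi\sum_{t\ge0}\gamma^tA_k(g_t,a_t)=L(\pi,\lambda^k)-L(\pi^k,\lambda^k).$$
The law of this trajectory depends neither on $k$ nor on the oracle. Averaging and applying (5) yields
$$L(\pi,\bar\lambda)-\langle L(\pi^k,\lambda^k)\rangle\le2H\delta_{\rm est}+HR\sqrt{\frac{2\log|\mathcal A|}{K}}.\tag{6}$$

**Dual update.** Let $\hat C_k:=\hat v_k-d^g$, so that $|\hat C_k|\le D$. Projection cannot increase the distance to $\lambda\in[0,\Lambda]$, so
$$(\lambda^{k+1}-\lambda)^2\le(\lambda^k-\lambda)^2-2\eta_2(\lambda-\lambda^k)\hat C_k+\eta_2^2D^2.$$
Summing over $k$ and using $\lambda^0=0$,
$$\langle(\lambda-\lambda^k)\hat C_k\rangle\le\frac{\lambda^2}{2\eta_2K}+\frac{\eta_2D^2}{2}=\frac{(\lambda^2+\Lambda^2)D}{2\Lambda\sqrt K}.$$
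By (1), replacing $\hat C_k$ with $C(\pi^k)$ changes the left side by at most $\Lambda\delta_{\rm est}$. Therefore
$$\langle L(\pi^k,\lambda^k)\rangle-(\bar J-\lambda\bar C)=\langle(\lambda-\lambda^k)C(\pi^k)\rangle\le\Lambda\delta_{\rm est}+\frac{(\lambda^2+\Lambda^2)D}{2\Lambda\sqrt K}.\tag{7}$$
Adding (6) and (7) gives (3). ∎
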